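\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title{MapCacher: Content Caching Without Communication Has a
Logarithmic Ratio When the Cells Are Known Disks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest way to run a small-cell caching system is to let each base
station fill its cache from the demand in its own cell, without exchanging
messages. MobiCacher does so with approximation ratio $F$, the largest number
of overlapping cells. We show that knowledge of the cell layout allows an
exponentially better ratio when the cells are disks or pseudo-disks. Our
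randomized polynomial-time scheme, \emph{MapCacher}, has ratio
$O(\log\Delta)$ for arbitrary preferences, trajectories and cache sizes,
where $\Delta$ bounds the number of cells that meet one cell. This is
$O(\log F)$ for disks whose radii differ by a factor $F^{O(1)}$. The result is
optimal up to a doubly logarithmic factor: even for equal disks, every scheme
without communication has ratio $\Omega(\log F/\log\log F)$. Knowledge of the
layout is essential, since without it the ratio is $\Omega(F^{1/7})$ on disks
of two polynomially related sizes.
\end{abstract}

\section{Introduction}

Dense deployments of small-cell base stations (small-BSs) often have more
radio capacity than their backhaul links can feed. Storing contents at the
small-BSs relieves these links. However, a mobile user (MU) may be within
reach of several small-BSs, and a second copy of a content is of no use to an
MU that can already reach a first. The best use of one cache therefore depends
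on the neighboring caches, and through them on demand in other cells.

Guan \emph{et al.}~\cite{mobi} formulated this problem for MUs with individual
preferences and trajectories. Their solution, MobiCacher, splits it into one
independent sub-problem per small-BS. We call such a scheme \emph{silent}: no
small-BS learns anything about the demand outside its cell or about the
decisions of the others. MobiCacher obtains at least a $1/F$ fraction of the
optimal utility, where $F$ is the largest number of small-BSs reachable from
one place. This guarantee deteriorates as the network becomes denser, which
raises the question of how much of the loss silence really forces.

We answer this question for disk-shaped cells, up to a doubly logarithmic
factor. Our scheme uses the \emph{layout} of the cells, which the operator
knows at deployment and which does not change when MUs move. Let $\Delta$
bound the number of cells that meet any one cell.

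\begin{itemize}
\item For every known layout of disks or pseudo-disks, the silent scheme
\emph{MapCacher} has ratio $O(\log\Delta)$ in expectation, whatever the
demand and the cache sizes. For disks whose radii differ by a factor
$F^{O(1)}$, the ratio is $O(\log F)$ (Theorem~\ref{thm:upper} and
Corollary~\ref{cor:disks}).
\item On a known ring of equal disks, every silent scheme has ratio
$\Omega(\log F/\log\log F)$, even with shared randomness and unlimited
computation. Here $\Delta=F$ (Corollary~\ref{cor:ring}).
\item If the layout is not known, every silent scheme has ratio
$\Omega(F^{1/7})$ on disks of two polynomially related sizes. This holds even
if each MU reports all the small-BSs that it senses
(Theorem~\ref{thm:nomap}).
\end{itemize}

The upper bound comes from a structural fact. Responsibility for each location
can be divided among the small-BSs that cover it, \emph{before any demand is
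known}, in such a way that the problem separates with only a logarithmic loss.

Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:motivation}
illustrates the idea. Sec.~\ref{sec:problem} defines the problem, and
Sec.~\ref{sec:solution} presents and analyzes MapCacher. Sec.~\ref{sec:eval}
proves the lower bounds and treats uncertain mobility. Sec.~\ref{sec:summary}
concludes.

\section{Related Work}\label{sec:related}

Placement in overlapping caches was introduced as FemtoCaching~\cite{femto}.
A planner who sees all the demand can obtain a $1-1/e$ fraction of the optimum
by submodular maximization~\cite{ccpv}, and~\cite{femto} obtains
$1-(1-1/F)^F$ by rounding a linear program. These algorithms are centralized.
For silent schemes under arbitrary demand, the ratio $F$ of~\cite{mobi} is the
best published guarantee that we know.

In~\cite{bg}, the caches are filled independently at random with optimized
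marginals, and we use the same rounding. That work assumes one popularity law
for all users. The small-BSs of~\cite{ags} repeatedly exchange information
with their neighbors, and those of~\cite{ln} coordinate through the hits and
misses of requests. We allow neither form of feedback.

Optimization by agents who each see part of the input goes back
to~\cite{py}; see also~\cite{gs} for submodular objectives. Our lower bounds
use indistinguishable local views, as do those of~\cite{kmw}. There the agents
do not know the network, whereas in Theorem~\ref{thm:lower} only the demand is
hidden.

Three ideas in our upper bound come from other areas. Fixing a
demand-independent rule by a linear program, and bounding its quality through
prices, follows oblivious routing~\cite{azar,racke}. Lemma~\ref{lem:sparse}
uses the sampling method of Clarkson and Shor~\cite{cs}; the sparsity that it
expresses also drives algorithms for geometric set cover~\cite{var}. The
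smoothing of prices by a geometric series is a standard device from weighted
inequalities~\cite{rdf}.

\section{Motivation}\label{sec:motivation}

Consider one time slot, two small-BSs that can each hold one object, and the
three MUs of Table~\ref{tab:ex}. Under MobiCacher both small-BSs choose O$_0$,
and the utility is $6$. The optimum is $11$.

\begin{table}[h]
\centering
\caption{Reachable small-BSs and normalized costs}\label{tab:ex}
\begin{tabular}{c|c|ccc}
 & reaches & O$_0$ & O$_1$ & O$_2$\\\hline
MU$_0$ & BS$_1$, BS$_2$ & 6 & 0 & 0\\
MU$_1$ & BS$_1$ & 0 & 5 & 0\\
MU$_2$ & BS$_2$ & 0 & 0 & 5
\end{tabular}
\end{table}

Now give each small-BS a \emph{share} $1/2$ of the overlap, and let it claim
credit there only up to that share. If BS$_1$ caches O$_0$ and O$_1$ with
probabilities $x_0$ and $x_1$, its credit is $6\min(1/2,x_0)+5x_1$. This is
largest at $x_0=x_1=1/2$. BS$_2$ reasons likewise, and the expected utility
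rises to $6\cdot\frac34+5=9.5$.

Equal shares do not work in general. Let $F-1$ large cells cover $n\gg F^2$
disjoint small cells, each containing one MU that wants its own object at unit
cost. The optimum is $n$, but equal shares give a total credit of at most
$n/F+F$. Here each small cell should get a constant share. The reason, namely
that the large cells are spread over many small ones, is visible in the
layout.

\section{Silent Content Caching Problem}\label{sec:problem}

\subsection{Assumptions}

\begin{itemize}
\item Contents have equal size. Small-BS $f$ holds at most $C_f$ of them,
where $C_f$ is a positive integer.
\item Time is slotted, and the caches are filled once, before the first slot.
\item Every small-BS knows the layout and all the capacities.
\item Every small-BS knows the demand inside its own cell, including which
other small-BSs can serve it, and knows no other demand.
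\end{itemize}
Secs.~\ref{sec:nomap} and~\ref{sec:uncertain} vary these assumptions.

\subsection{Problem Formulation}

Let $\cF$ be the set of small-BSs and $\cL$ the library. For $A\subseteq\cF$,
write $C(A)=\sum_{f\in A}C_f$. A \emph{zone} is a nonempty set $S\subseteq\cF$
that is exactly the set of small-BSs reachable from some location. The
\emph{layout} $\cS$ is the family of all zones. We use three parameters:
\begin{itemize}
\item $F$ is the size of the largest zone;
\item $\Delta\ge2$ bounds the number of small-BSs that share a zone with any
one small-BS, itself included;
\item $\gamma\ge1$ is a \emph{density} bound: for every $A\subseteq\cF$, at
most $\gamma|A|$ distinct two-element sets have the form $S\cap A$ with
$S\in\cS$.
\end{itemize}

As in~\cite{mobi}, MU $i$ reaches a set $\cF_i^\tau$ of small-BSs in slot
$\tau$, and saves $c_{i,l}\ge0$ if one of them holds content $l$. Define the
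\emph{demand}
\[
 w(S,l)=\sum_{(i,\tau):\,\cF_i^\tau=S}c_{i,l}.
\]
The caching utility of a placement $\{\cL_f\}$ with $|\cL_f|\le C_f$ is then
\begin{equation}\label{eq:utility}
 \cU=\sum_{S\in\cS}\ \sum_{l\in\bigcup_{f\in S}\cL_f}w(S,l),
\end{equation}
and $\cU^*$ denotes its maximum.

The \emph{table} of small-BS $g$ lists the nonzero values $w(S,l)$ with
$g\in S$. A scheme is \emph{silent} if each $\cL_g$ is determined by the table
of $g$, the layout, the capacities, and random bits independent of the demand.
It has \emph{ratio} $\rho$ if $\mathbb{E}[\cU]\ge\cU^*/\rho$ for every library
and every demand. MapCacher uses only private random bits, while our lower
bounds allow shared ones.

\section{The MapCacher Solution}\label{sec:solution}

At deployment we solve the following program in nonnegative variables
$y(S,g)$ and $k(f,g)$. It involves only the layout and the capacities.
\begin{align}
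 \max\quad&\theta\nonumber\\
 \text{s.t.}\quad&\sum_{g\in S}y(S,g)\le1,
   &&S\in\cS,\label{eq:share}\\
 &\sum_{f\in\cF}C_f\,k(f,g)\le C_g,
   &&g\in\cF,\label{eq:load}\\
 &\sum_{g\in S}\min\bigl(y(S,g),k(f,g)\bigr)\ge\theta,
   &&f\in S\in\cS.\label{eq:cover}
\end{align}
With one extra variable for each minimum, this is a linear program of size
polynomial in $|\cF|$ and $|\cS|$. From now on $\theta$ is its optimal value.

The number $y(S,g)$ is the share of $g$ in zone $S$. The number $k(f,g)$ is
used only in the analysis. It is the fraction of the cache of $f$ that $g$
could afford to copy. Constraint (\ref{eq:cover}) says that, wherever $f$ can
be reached, the holders of the shares could stand in for a $\theta$ fraction
of it.

The sub-problem of small-BS $g$ is
\begin{align}
 \max_x\quad&V_g(x)=\sum_{S\ni g}\sum_{l\in\cL}
   w(S,l)\min\bigl(y(S,g),x_l\bigr)\label{eq:local}\\
 \text{s.t.}\quad&x\in[0,1]^{\cL},\quad
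   \textstyle\sum_l x_l\le C_g.\label{eq:cap}
\end{align}
The objective is a sum of concave piecewise-linear functions, one for each
content. Taking their linear pieces in order of decreasing slope therefore
solves it. Algorithm~\ref{alg} does this and then rounds. Its last step
selects at most $C_g$ contents and selects $l$ with probability $x_{g,l}$.

\begin{algorithm}[t]
\caption{MapCacher for small-BS $g$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The table of $g$; its shares $y(S,g)$; its capacity $C_g$.
\STATE Compute a maximizer $x_g$ of (\ref{eq:local})--(\ref{eq:cap})
greedily.
\STATE Lay half-open intervals of lengths $x_{g,l}$, $l\in\cL$, end to end
from $0$.
\STATE Draw $\xi$ uniformly from $[0,1)$, independently of the other
small-BSs.
\RETURN the contents whose intervals meet $\xi+\mathbb{Z}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every layout with parameters $\Delta$ and $\gamma$, and all capacities,
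MapCacher is a polynomial-time silent scheme with ratio
\[
 \frac{e}{(e-1)\theta}\le110\,\gamma\,(\log_2\Delta+2).
\]
\end{theorem}

We prove this through three lemmas. Put $\Lambda=\log_2\Delta+2$, so that
$\Lambda\ge3$. The first lemma shows that the sub-problems capture a $\theta$
fraction of the optimum and never count the same benefit twice.

\begin{lemma}\label{lem:split}
(a) If vectors $x_g$ satisfying (\ref{eq:cap}) are rounded independently, then
$\mathbb{E}[\cU]\ge(1-1/e)\sum_gV_g(x_g)$.
(b) We have $\sum_g\max_xV_g(x)\ge\theta\,\cU^*$.
\end{lemma}

\begin{proof}
(a) Fix $S$ and $l$, and let $a=\sum_{g\in S}\min(y(S,g),x_{g,l})$. By
(\ref{eq:share}), $a\le1$. Some member of $S$ caches $l$ with probability
\[
 1-\prod_{g\in S}(1-x_{g,l})\ge1-e^{-a}\ge(1-1/e)\,a.
\]
Multiply by $w(S,l)$ and sum.

(b) Let $\{\cL_f^*\}$ be optimal, and set
\[
 x^*_{g,l}=\min\Bigl(1,\sum_{f:\,l\in\cL^*_f}k(f,g)\Bigr).
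\]
By (\ref{eq:load}), each $x_g^*$ satisfies (\ref{eq:cap}). Suppose that the
optimum collects $w(S,l)$, so that $l\in\cL_f^*$ for some $f\in S$. Since
shares are at most $1$,
\[
 \sum_{g\in S}\min(y(S,g),x^*_{g,l})
 \ge\sum_{g\in S}\min(y(S,g),k(f,g))\ge\theta.
\]
Hence $\sum_gV_g(x_g^*)\ge\theta\,\cU^*$.
\end{proof}

It remains to bound $\theta$. For $A\subseteq\cF$ and $f,g\in A$, possibly
equal, define
\[
 j_A(f,g)=\min\{C(S\cap A):S\in\cS,\ f,g\in S\},
\]
with value $\infty$ if no zone contains both. If the members of $A$ divide each
zone in proportion to capacity, then $C_g/j_A(f,g)$ is the largest share that
$g$ holds in a zone containing $f$. The next lemma shows that copying at these
rates is affordable \emph{on average}.

\begin{lemma}\label{lem:sparse}
For every $A\subseteq\cF$,
\[
 \sum_{(f,g)\in A\times A}\frac{C_fC_g}{j_A(f,g)}
 \le17\,\gamma\Lambda\,C(A).
\]
\end{lemma}

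\begin{proof}
Write $j=j_A$ and ignore the pairs with $j=\infty$. As $j(f,f)\ge C_f$, the
diagonal contributes at most $C(A)$.

Suppose that $f\ne g$ and $\min(C_f,C_g)\le j(f,g)/\Delta$. The term is then at
most $\max(C_f,C_g)/\Delta$. Charge it to a member of larger capacity. Each
small-BS has fewer than $\Delta$ partners, so these ordered pairs contribute at
most $2C(A)$.

For a power of two $t$, let $E_t$ be the set of remaining unordered pairs with
$t/2<j(f,g)\le t$. Both members of such a pair belong to
\[
 B_t=\{f\in A:\ t/(2\Delta)<C_f\le t\}.
\]
Form $R\subseteq B_t$ by including each $f$ independently with probability
$C_f/(2t)$. For $\{f,g\}\in E_t$, choose a zone $S\ni f,g$ with
$C(S\cap A)\le t$. By the union bound, $R$ avoids $S\setminus\{f,g\}$ with
probability at least $1/2$. Thus $S\cap R=\{f,g\}$ with probability at least
$C_fC_g/(8t^2)$. Applying the density bound to $R$ gives
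\[
 \sum_{\{f,g\}\in E_t}\frac{C_fC_g}{8t^2}
 \le\gamma\,\mathbb{E}|R|=\frac{\gamma\,C(B_t)}{2t}.
\]
Since $j>t/2$ on $E_t$, the corresponding ordered pairs contribute at most
$16\gamma\,C(B_t)$. Each small-BS lies in $B_t$ for at most $\Lambda$ values of
$t$. The total is at most $(3+16\gamma\Lambda)C(A)\le17\gamma\Lambda C(A)$.
\end{proof}

An average is not enough, because a few small-BSs may carry most of the load,
as the large cells of Sec.~\ref{sec:motivation} do. To spread the load, we
put prices on storage and divide each zone separately within each price class.

\begin{lemma}\label{lem:theta}
We have $\theta\ge1/(69\gamma\Lambda)$.
\end{lemma}

\begin{proof}
Let $\mathcal{X}$ be the set of pairs $(y,k)$ with entries in $[0,2]$ such
that, whenever $f\in S\in\cS$,
\begin{equation}\label{eq:X}
 \sum_{g\in S}y(S,g)\le2\Lambda,\quad
 \sum_{g\in S}\min(y(S,g),k(f,g))\ge1.
\end{equation}
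This set is compact and convex. We claim that, for all prices $p_g>0$ with
$\sum_gp_gC_g=1$, some $(y,k)\in\mathcal{X}$ satisfies
\begin{equation}\label{eq:cost}
 \sum_gp_g\sum_fC_f\,k(f,g)\le69\,\gamma\Lambda.
\end{equation}

\emph{Smoothing the prices.} Call two distinct small-BSs adjacent if they
share a zone, and let $d$ be the distance in this graph. Define $q_g$ by
\[
 q_gC_g=\sum_{u\in\cF}p_uC_u\,(2\Delta)^{-d(u,g)}.
\]
Then $q_g\ge p_g$. At most $\Delta^r$ small-BSs lie at distance $r$ from any
$u$, so $\sum_gq_gC_g\le2$. For adjacent $f$ and $g$, the numbers $q_fC_f$ and
$q_gC_g$ differ by a factor of at most $2\Delta$. Partition $\cF$ into the
classes
\[
 A_i=\{g:\ 2^i\le q_g<2^{i+1}\},\qquad i\in\mathbb{Z}.
\]

For a zone $S$, let $g_S$ be a member of largest capacity. Call $f\in S$
\emph{major} in $S$ if $C_f>C_{g_S}/\Delta$. The values $q_f$ of the major
members differ by a factor of at most $2\Delta^2$. These members therefore
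occupy at most $\log_2(2\Delta^2)+2=2\Lambda-1$ classes, which we call the
major classes of $S$.

\emph{Choosing $y$ and $k$.} Start from $y=0$ and $k=0$, and make the
following additions.
\begin{enumerate}
\item Add $1$ to $y(S,g_S)$ for each zone $S$. Add $1$ to $k(f,g)$ whenever
$f$ and $g$ are adjacent and $C_f\le C_g/\Delta$.
\item For each zone $S$, each major class $A_i$ of $S$ and each
$g\in S\cap A_i$, add $C_g/C(S\cap A_i)$ to $y(S,g)$. For each $i$ and all
$f,g\in A_i$, add $C_g/j_{A_i}(f,g)$ to $k(f,g)$.
\end{enumerate}
All entries are at most $2$, and the shares of a zone sum to at most
$2\Lambda$. Now let $f\in S$. If $f$ is not major, both $y(S,g_S)$ and
$k(f,g_S)$ are at least $1$. If $f$ is major and $f\in A_i$, then for every
$g\in S\cap A_i$ both $y(S,g)$ and $k(f,g)$ are at least $C_g/C(S\cap A_i)$,
and these bounds sum to $1$. In either case (\ref{eq:X}) holds.

Step 1 contributes at most $\sum_gp_gC_g=1$ to the left side of
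(\ref{eq:cost}). By Lemma~\ref{lem:sparse}, step 2 contributes at most
\[
 \sum_i2^{i+1}\cdot17\gamma\Lambda\,C(A_i)
 \le34\gamma\Lambda\sum_gq_gC_g\le68\gamma\Lambda.
\]
This proves the claim.

\emph{Removing the prices.} By compactness, the claim extends to prices
$p_g\ge0$. The left side of (\ref{eq:cost}) is bilinear in $p$ and $(y,k)$. By
the minimax theorem, a single $(y,k)\in\mathcal{X}$ satisfies (\ref{eq:cost})
for all these prices. Concentrating the price on one small-BS gives
$\sum_fC_fk(f,g)\le69\gamma\Lambda C_g$ for each $g$. After division by
$69\gamma\Lambda$, the pair $(y,k)$ satisfies
(\ref{eq:share})--(\ref{eq:cover}) with value $1/(69\gamma\Lambda)$.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:split}
and~\ref{lem:theta}, since $69e/(e-1)<110$.

A family of \emph{pseudo-disks} is a family of closed Jordan regions in general
position, any two of whose boundaries cross at most twice.

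\begin{corollary}\label{cor:disks}
If the cells are closed disks or pseudo-disks in the plane, MapCacher has
ratio $330(\log_2\Delta+2)$. For disks whose radii differ by a factor of at
most $\varrho$, we may take $\Delta=9\varrho^2F$.
\end{corollary}

\begin{proof}
Every finite family of pseudo-disks admits a planar graph on its members in
which the members containing any given point induce a connected
subgraph~\cite{rr}. Apply this to the cells of $A$. Each two-element set
$S\cap A$ must be an edge, so we may take $\gamma=3$. The same holds for closed
disks, since a slight enlargement puts them in general position and preserves
every zone.

All disks that meet a given one lie in a disk of radius $3r_{\max}$. Each has
area at least $\pi r_{\min}^2$, and no point is covered more than $F$ times.
Hence there are at most $9\varrho^2F$ of them.
\end{proof}

We have not optimized the constants. For a particular layout the linear
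program supplies its own guarantee, which can be much better. For example, if
the capacities are equal and every zone has at least $F_0$ members, we can give
the value $1/\Delta$ to all shares and to all $k(f,g)$ with $f,g$ in a common
zone. This shows that $\theta\ge F_0/\Delta$.

\section{Performance Evaluation}\label{sec:eval}

Our evaluation is analytical: we compare MapCacher with all possible silent
schemes. In both lower bounds, each unit of demand can be a separate stationary
MU with a random name. They therefore also hold if a small-BS knows the
preferences and entire trajectories of the MUs that visit it.

\subsection{Silent Schemes That Know the Layout}

\begin{theorem}\label{thm:lower}
Let $m,h,C$ be positive integers, and put $W=mh$ and $K=2W^2+1$. There is a
layout with $F=K^h$, $\Delta=mK^h$ and $\gamma=m$ on which every silent scheme
has ratio at least $W/3$ when all capacities equal $C$.
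\end{theorem}

\begin{proof}
\emph{Layout.} The small-BSs are the $n=K^{mh}$ points of
$\{0,\dots,K^h-1\}^m$. For $1\le i\le m$ and $1\le s\le h$, an
\emph{$(i,s)$-block} is obtained by fixing every coordinate except the $i$th,
and letting that coordinate range over an interval $[aK^s,(a+1)K^s)$ with $a$
an integer. We call $s$ its level. There are $n/K^s$ such blocks, and each
small-BS lies in $W$ blocks altogether. The blocks are the zones.

The values of $F$ and $\Delta$ are immediate. For fixed $i$, any two blocks are
nested or disjoint, so their distinct two-element intersections with a set $A$
are disjoint. Hence $m$ is a density bound.

\emph{Demand.} There are three kinds of contents. Each has demand $1$ on the
blocks listed and $0$ elsewhere.
\begin{itemize}
\item For each small-BS $f$, there are $C$ \emph{targets}, wanted on the $W$
blocks that contain $f$.
\item There are $CW$ \emph{universal decoys}, wanted on every block.
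\item For each $(i,s)$, there are $CWK^s$ \emph{$(i,s)$-decoys}, wanted on
every $(i,t)$-block with $t\ge s$.
\end{itemize}
Caching its own targets at each small-BS shows that $\cU^*\ge WCn$. Name the
contents by a uniformly random permutation, and fix the random bits of the
scheme. We bound its expected utility.

\emph{Utility from targets.} Fix a small-BS $g$. The \emph{pattern} of a
content is the set of blocks containing $g$ on which it is wanted. The $C$
targets of $g$ have the same pattern as the $CW$ universal decoys. Suppose that
$f$ differs from $g$ only in coordinate $i$, and that $s$ is the lowest level
at which they share a block. Then the targets of $f$ have the same pattern as
the $CWK^s$ decoys of kind $(i,s)$. For each $(i,s)$, fewer than $CK^s$ targets
arise in this way. All other targets have the empty pattern, and caching them
at $g$ gains nothing.

Thus targets make up at most a $1/(W+1)$ fraction of the contents with any
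nonempty pattern. Permuting names among contents of the same pattern does not
change the table of $g$. Given this table, each name of nonempty pattern that
$g$ selects is therefore a target with probability at most $1/(W+1)$. A target
yields at most $W$. Summing over all cache slots, the expected utility from
targets is at most $Cn$.

\emph{Utility from decoys.} A cached copy of an $(i,s)$-decoy serves only one
$(i,s)$-block. These lowest-level demands contribute at most $Cn$ in total. We
bound the other decoy demands by their entire weight. For the universal decoys
this is at most
\[
 CW\cdot m\sum_{t\ge1}\frac{n}{K^t}\le\frac{CW^2n}{K-1}.
\]
For the other decoys it is at most
\[
 \sum_{i,s}CWK^s\sum_{t>s}\frac{n}{K^t}\le\frac{CW^2n}{K-1}.
\]
These two bounds add up to $Cn$.

The expected utility is thus at most $3Cn$. The same holds after averaging over
the random bits of the scheme. So for some fixed naming we have
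$\mathbb{E}[\cU]\le3Cn\le3\,\cU^*/W$.
\end{proof}

\begin{corollary}\label{cor:ring}
For every large $F$, there is a layout of at most $F$ unit disks on which every
silent scheme has ratio at least $(\frac16-o(1))\ln F/\ln\ln F$, for any common
capacity.
\end{corollary}

\begin{proof}
Take $m=1$ and the largest $h$ with $n=(2h^2+1)^h\le F$. Then
$h=(\frac12-o(1))\ln F/\ln\ln F$. Center $n$ unit disks at equally spaced
points of the circle of radius $1/2$ about the origin. Move a point along a ray
from distance $1/2$ to distance $3/2$ from the origin. The part of the circle
within its reach is an arc centered on the ray, which shrinks continuously from
the whole circle to one point. Hence every set of consecutive small-BSs is a
zone, and in particular every block is. Apply the proof of
Theorem~\ref{thm:lower} with zero demand on the other zones.
\end{proof}

For general $m$, Theorem~\ref{thm:upper} gives ratio $O(mh\log K)$ on the
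layouts of Theorem~\ref{thm:lower}, against the lower bound $mh/3$. So the
dependence on $\gamma$ is also optimal up to a logarithmic factor. The case
$h=1$ gives a lower bound of $\Omega(\sqrt F)$, which shows that some
restriction on the layout is necessary.

\subsection{Silent Schemes That Do Not Know the Layout}\label{sec:nomap}

Call a scheme \emph{mapless} if each small-BS decides from its own name,
capacity and table, and from random bits. The table still names all members of
each zone in which the small-BS has demand. Global parameters such as $F$ and
$|\cF|$ may also be known. MobiCacher is mapless.

\begin{theorem}\label{thm:nomap}
For every integer $m\ge2$, there is a layout of at most $2m^8$ disks, with
$F\le2m^7$ and two radii of ratio $m^{O(1)}$, with the following property. With
unit capacities, every mapless scheme has ratio at least $m/4$ under some
naming of the small-BSs.
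\end{theorem}

\begin{proof}
Let $\epsilon=1/(10m^3)$, and call the $m^6$ points of $\{1,\dots,m^3\}^2$
\emph{sites}. Fix $m^2$ distinct unit vectors $u$ with positive first
coordinate and negative second coordinate.

\emph{Small cells and MUs.} At each site $o$ and for each $u$, place a closed
disk of radius $2m^2\epsilon$ centered at $o+\epsilon u$. Place a
\emph{target} MU at $o+(2m^2+1)\epsilon u$. It lies in this small disk and in
no other. For $j=1,\dots,m$, place the $j$th \emph{decoy} MU at
$o+\epsilon(-j,-j^2/2)$. It lies in all small disks of the site. Small disks of
different sites are disjoint, and every MU is within $3m^2\epsilon$ of its
site. Each MU wants a different content, with demand $1$. Serving the targets
gives $\cU^*\ge m^8$.

\emph{Large cells.} Let $\phi_i(a,b)=b-ia$ for $i=1,\dots,m$. For each $i$ and
each value $c$ that $\phi_i$ takes on the sites, place $m^2-1$ copies of the
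half-plane
\[
 \{\phi_i\le c+\epsilon(i^2/2-1/4)\}.
\]
There are at most $2m^5$ pairs $(i,c)$. Hence there are at most $2m^7$ large
cells, $F\le2m^5(m^2-1)+m^2\le2m^7$, and the total number of cells is at most
$2m^8$.

Consider the MUs of a site $o$. At each of them, $\phi_i$ differs from the
integer $\phi_i(o)$ by at most $(m+1)3m^2\epsilon\le0.45$. The offset
$\epsilon(i^2/2-1/4)$ lies in $[\epsilon/4,0.025]$. So a half-plane with
$c\ne\phi_i(o)$ contains all of these MUs or none. Now let $c=\phi_i(o)$. At a
target, $\phi_i-c$ is negative. At the $j$th decoy it equals
$\epsilon(i^2-(i-j)^2)/2$. This half-plane therefore contains every MU of the
site except the $i$th decoy.

All MUs lie in a region of diameter $O(m^3)$, at distance $\Omega(m^{-4})$ from
every boundary line. We can thus replace the half-planes by disks of a common
radius $O(m^{10})$ without changing which MUs they contain.

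\emph{Symmetry.} Fix a small cell $f$ at site $o$. Let $G_0$ consist of the
other $m^2-1$ small cells at $o$. For $1\le i\le m$, let $G_i$ consist of the
$m^2-1$ large cells with parameters $(i,\phi_i(o))$. Let $B$ be the set of
other large cells that contain the MUs of $o$. Number the target of $f$ as $0$
and the decoys as $1,\dots,m$. These are all the MUs that $f$ sees, and MU $j$
has the zone
\[
 \{f\}\cup B\cup\bigcup_{0\le i\le m,\ i\ne j}G_i.
\]

Name the small-BSs and the contents uniformly at random. Exchanging the names
of $G_0$ and $G_j$, together with the names of the contents of MUs $0$ and $j$,
leaves the table of $f$ unchanged. So $f$ is equally likely to serve each of
its $m+1$ MUs, and it serves its target with probability at most $1/(m+1)$.

The small cells therefore serve at most $m^7$ targets in expectation. There are
only $m^7$ decoys, and the large cells serve at most $2m^7$ MUs. For some fixed
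naming, $\mathbb{E}[\cU]\le4m^7\le4\,\cU^*/m$.
\end{proof}

On the same layouts MapCacher has ratio $O(\log m)$. Knowing the layout thus
improves the ratio exponentially.

\subsection{Uncertain Mobility}\label{sec:uncertain}

Guan \emph{et al.} close by asking about trajectories that cannot be predicted
exactly. Our guarantee extends to two such settings.

First, let the trajectories be random, with arbitrary correlations. The utility
(\ref{eq:utility}) is linear in $w$. If each small-BS knows the expectation of
its table and runs MapCacher on it, Theorem~\ref{thm:upper} holds relative to
the fixed placement of largest expected utility.

Second, the separation into concave sub-problems lets each small-BS learn on
its own, by the online gradient method that~\cite{paschos} applied to caching.

\begin{corollary}
Fix an arbitrary sequence of demands for $T$ slots, with total demand at most
$D_g$ per slot in the cell of $g$. Suppose that each small-BS $g$ knows $T$ and
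$D_g$, sees its table for a slot only afterwards, and may refill its cache
between slots at no charge. Without communication, the small-BSs can obtain
expected total utility at least
\[
 (1-1/e)\Bigl(\theta\,\cU^*-\sum_gD_g\sqrt{2C_gT}\Bigr),
\]
where $\cU^*$ is the utility of the best fixed placement in hindsight.
\end{corollary}

\begin{proof}
For $T$ concave functions with supergradients of norm at most $D$, on a convex
set of diameter $R$, online projected gradient ascent with step
$R/(D\sqrt T)$ has regret at most $DR\sqrt T$~\cite{zink}. Let $g$ apply it to
the functions (\ref{eq:local}) of the successive slots. Their supergradients
have norm at most $D_g$, and the set (\ref{eq:cap}) has diameter at most
$\sqrt{2C_g}$. Now apply Lemma~\ref{lem:split}(a) in each slot and
Lemma~\ref{lem:split}(b) to the total demand.
\end{proof}

\section{Summary and Future Work}\label{sec:summary}

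We studied how much is lost when overlapping caches decide independently. For
known layouts of disks or pseudo-disks, the optimal worst-case ratio lies
between $\Omega(\log\Delta/\log\log\Delta)$ and $O(\log\Delta)$. For disks of
polynomially related radii, the same bounds hold with $F$ in place of $\Delta$.
MapCacher attains the upper bound with shares computed once from the layout.
Without the layout, a polynomial loss is unavoidable.

We have not closed the $\log\log\Delta$ gap. We also do not know whether a
ratio polylogarithmic in $F$ alone is possible when the radii are unrestricted.
Finally, our results concern the worst case, and the value of $\theta$ on
measured coverage maps remains to be studied.

\end{document}
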